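# Optimal deviation exponents for high-dimensional linear regression with correlated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find how improbable a large estimation error can be made in linear regression when only the covariance of the inputs is prescribed. The inputs are independent and identically distributed, the noise is Gaussian with known variance, and the dimension is proportional to the sample size. The covariance has a limiting spectrum, bounded away from zero and infinity, with no outliers below it. We treat maximum likelihood inference when the dimension per sample stays below one, and Bayesian inference with a correctly specified Gaussian prior. For the probability conditional on typical inputs, we obtain the best exponent of each tail of the mean square error over all input distributions. We also obtain the largest possible limit of the smallest sample covariance eigenvalue. The bounds need no moments beyond the second and are attained by Gaussian mixtures. In maximum likelihood inference, Gaussian inputs are optimal at all error levels if and only if the limiting spectrum is a single point.

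---

In the statistical physics of inference the inputs are quenched disorder, and calculations usually take this disorder to be Gaussian [1]. For linear regression with Gaussian inputs of covariance $\Sigma$, Mozeika et al. [2] derived the distribution of the maximum likelihood (ML) estimator and the average of its mean square error (MSE). They also gave an exponential bound on deviations of the MSE, their Eq. (49). Its exponents are not optimised and use only the extreme eigenvalues of $\Sigma$. We ask how far such a bound can be improved if the estimator and the distribution of inputs are both free, and only $\Sigma$ is kept.

The closest result is due to Mourtada [3]. For unit noise variance, the minimax average *prediction* error is at least $d/(N-d+1)$ for every input distribution, so Gaussian inputs are nearly the best. The covariance drops out of that problem. El Hanchi, Maddison and Erdogdu [4] showed that least squares is also minimax for quantiles, and estimated these up to constant factors. Bounds on the average Bayesian error that use only the spectrum are studied in [5, 6]. Recent large deviation calculations concern the training loss [7] and the risk of ridgeless regression [8] in given ensembles. To our knowledge, the best exponents at a given covariance have not been determined. Here we compute them for quenched inputs, in both ML and maximum a posteriori (MAP) inference.

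We use the scaling of [2] with unit noise variance:
$$
\mathbf t=\mathbf Z\theta_0/\sqrt d+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,I_N).
$$
The rows $z_1,\dots,z_N\in\mathbb R^d$ of $\mathbf Z$ are independent of each other and of the noise. Their common distribution, the *design*, may depend on $N$ and is restricted only by $\mathbb E\,zz^T=\Sigma$. Throughout we make the following assumption.

**(A)** As $N\to\infty$, $d/N\to\zeta\in(0,\infty)$. The eigenvalues $\lambda_j$ of $\Sigma$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Their empirical distribution converges weakly to a law $\rho$ whose support contains $\lambda_-$.

We write $\langle\cdots\rangle$ for the average over $\lambda\sim\rho$, and $\mu_1\le\dots\le\mu_d$ for the eigenvalues of $J=\mathbf Z^T\mathbf Z/N$.

In MAP inference $\theta_0$ is drawn independently from the prior $\mathcal N(0,\eta^{-1}I_d)$, where $\eta=\gamma N/d$ and $\gamma>0$ is fixed. In ML inference $\theta_0$ is arbitrary, $\gamma=0$, and we require $\zeta<1$. In both cases, given $\mathbf Z$,
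$$
\mathcal E=\frac1d\|\hat\theta-\theta_0\|^2\ \overset{\rm law}{=}\ \frac1N\sum_{j=1}^d\frac{g_j^2}{\mu_j+\gamma},\tag{1}
$$
where the $g_j$ are independent standard Gaussians. We set $\mathcal E=\infty$ if $J+\gamma$ is singular. The quenched deviation exponents are
$$
R_+(x)=-\frac1N\log\mathrm{Prob}[\mathcal E\ge x\mid\mathbf Z],\qquad
R_-(x)=-\frac1N\log\mathrm{Prob}[\mathcal E\le x\mid\mathbf Z].
$$
A favourable design makes $R_+$ large and $R_-$ small. Below, "with high probability" (w.h.p.) means with probability over $\mathbf Z$ tending to one. Proofs are in the Appendices.

**Optimal exponents of MSE in ML and MAP inference**—For $\zeta<1$ define
$$
\ell_*=\sup\Big\{\ell\ge0:\ \zeta\Big\langle\big(1-\sqrt{\ell/\lambda}\big)_+^{-2}\Big\rangle\le1\Big\},\tag{2}
$$
with $0^{-2}=\infty$, so that $0<\ell_*\le\lambda_-$. For $\zeta\ge1$ put $\ell_*=0$.

Let $\mathrm{MP}_n$ be the Marchenko–Pastur law [9] of mean one with $n$ samples per dimension, and let $\mathrm{MP}_0=\delta_0$. A *profile* is a measurable function $n(\lambda)\ge0$, read as the number of samples spent on each direction of variance $\lambda$. For $-\ell_*<a<b$ let
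$$
D_n(a,b)=\zeta\Big\langle\int\log\frac{\lambda u+b}{\lambda u+a}\ \mathrm{MP}_{n(\lambda)}(du)\Big\rangle,
$$
$$
D(a,b)=\min\big\{D_n(a,b):\ n\ge\underline n,\ \ \zeta\langle n\rangle\le1\big\}.\tag{3}
$$
Here $\underline n(\lambda)=(1-\sqrt{-a/\lambda})^{-2}$ for $a\le0$, and $\underline n=0$ for $a>0$. We put $D(a,a)=0$. The minimiser in (3) is fixed by a single Lagrange multiplier (Appendix C). Finally, let
$$
I_+(x)=\frac12\sup_{0\le s<\gamma+\ell_*}\big[sx-D(\gamma-s,\gamma)\big],\qquad
I_-(x)=\frac12\sup_{s\ge0}\big[D(\gamma,\gamma+s)-sx\big].\tag{4}
$$

**Theorem 1.** *Assume (A), with $\gamma>0$ or $\zeta<1$, and fix $x>0$.*

*(i) For every sequence of designs and every $\varepsilon>0$, w.h.p.*
$$
R_+(x)\le I_+(x)+\varepsilon,\qquad R_-(x)\ge I_-(x)-\varepsilon .
$$

*(ii) For each choice of sign there is a sequence of designs, each a finite mixture of centred Gaussians, for which $R_\pm(x)\to I_\pm(x)$ in probability. The sequence may depend on $x$.*

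No other estimator has a stochastically smaller error than (1). This holds on average over the prior when $\gamma>0$, and in the worst case over $\theta_0$ when $\gamma=0$ (Appendix A). In this sense the exponents (4) are optimal over estimators as well.

Averaging the first bound over $\mathbf Z$ gives, for every sequence of designs,
$$
\mathrm{Prob}[\mathcal E\ge x]\ \ge\ e^{-NI_+(x)-o(N)} .\tag{5}
$$
This limits every improvement of Eq. (49) of [2]. We claim sharpness only for the conditional probabilities, since rare samples $\mathbf Z$ can dominate the left side of (5).

**Smallest eigenvalue and free energy differences**—The generating function of (1) is a ratio of determinants. We therefore study
$$
D_{\mathbf Z}(a,b)=\frac1N\log\frac{\det(J+b)}{\det(J+a)},
$$
which we set to $+\infty$ unless $J+a$ is positive definite. Up to a constant factor, this is the difference between the entropic terms of the free energy of [2] at two values of the ridge parameter. For the upper tail of the MSE we must allow the ridge to be negative.

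**Theorem 2.** *Assume (A) and fix $-\ell_*<a<b$.*

*(i) For every sequence of designs and every $\varepsilon>0$, w.h.p.*
$$
\mu_1\le\ell_*+\varepsilon,\qquad D_{\mathbf Z}(a,b)\ge D(a,b)-\varepsilon .
$$

*(ii) There is a sequence of finite mixtures of centred Gaussians for which $\mu_1\to\ell_*$ in probability, and one for which $D_{\mathbf Z}(a,b)\to D(a,b)$ in probability.*

For $\Sigma=I_d$ and $\zeta<1$, Eq. (2) gives the classical edge $(1-\sqrt\zeta)^2$ [10]. Theorem 2 bounds $\mu_1$ from above, and so complements the lower bounds known under moment assumptions [11]. By (4), $I_+(x)/x\to(\gamma+\ell_*)/2$ as $x\to\infty$. This is the linear regime familiar for Gaussian quadratic forms [12], in which the error condenses on the softest modes.

The proof starts from an inequality for the resolvent of $J$ with a separate ridge, of either sign, on each coordinate. It is obtained by leaving out one row and using exchangeability, as in [3]. The diagonal of this resolvent is the gradient of a log-determinant, so we may integrate it along any path between two ridges. We choose a path on which one profile makes the inequality tight at every point. The idea of integrating along characteristics comes from learning curve calculations [6] and the Hamilton–Jacobi approach to disordered systems [13].

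**Designs that attain the bounds**—Group the eigenvectors of $\Sigma$ into blocks with nearly equal eigenvalues, and let $\Pi_c$ be the projection on block $c$. To draw an input, pick a block $c$ with probability $p_c>0$ and set
$$
z=p_c^{-1/2}\,\Sigma^{1/2}\Pi_c\,g,\qquad g\sim\mathcal N(0,I_d).\tag{6}
$$
The covariance is $\Sigma$ for every choice of the $p_c$. These probabilities are therefore free to set the number of samples per dimension in each block. Theorems 1 and 2 show that no other way of departing from Gaussian inputs can do better.

**Comparison with Gaussian data in ML inference**—For Gaussian inputs and $\zeta<1$, the left edge of the limiting spectrum of $J$ is [9, 14]
$$
\ell_G=\sup_{0<u<\lambda_-}u\Big(1-\zeta\Big\langle\frac{\lambda}{\lambda-u}\Big\rangle\Big).\tag{7}
$$
The average MSE tends to $x_G=\zeta\langle\lambda^{-1}\rangle/(1-\zeta)$, by Eq. (47) of [2].

**Corollary.** *Assume (A), $\gamma=0$ and $\zeta<1$. If $\rho$ is a point mass, Gaussian inputs attain $I_\pm(x)$ for all $x>0$. Otherwise:*

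*(a) $I_+(x_G)>0$. Thus, for a suitable design and typical inputs, an error as large as the Gaussian average is exponentially rare.*

*(b) $\ell_G<\ell_*$, and Gaussian inputs have $R_+(x)\le\ell_Gx/2+\varepsilon$ w.h.p. for every $\varepsilon>0$. Thus they miss $I_+(x)$ for all large $x$.*

*(c) At fixed $\rho$, $\ \ell_*/\ell_G\to\langle\lambda^{-1}\rangle/\langle\lambda^{-1/2}\rangle^2$ as $\zeta\uparrow1$.*

The ratio in (c) is unbounded over $\rho$, so Gaussian inputs can fall short of the best exponent by an arbitrarily large factor.

*Summary*—Under assumption (A) and with Gaussian noise of known variance, we determined the best quenched exponents for both tails of the MSE over all designs of a given covariance. The results cover ML inference with $\zeta<1$ and correctly specified MAP inference with any $\zeta$. They rest on sharp bounds for the smallest eigenvalue and for ratios of characteristic polynomials of the sample covariance matrix. The best unconditional exponent of the upper tail is bounded by (5), but we have not determined it. We have also not treated MAP inference in which the noise variance is inferred.

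## Appendix A: Ingredients

We work in an eigenbasis of $\Sigma$, and $\|\cdot\|$ denotes the operator norm of a matrix.

### 1. Conditional law of the error

For $\gamma>0$ the posterior is $\mathcal N(\hat\theta,\frac dN(J+\gamma)^{-1})$. For $\gamma=0$ and invertible $J$, the error $\hat\theta-\theta_0$ has law $\mathcal N(0,\frac dNJ^{-1})$ given $\mathbf Z$. This proves (1).

Among balls of a given radius, a Gaussian measure gives most mass to the one centred at its mean [15]. Hence, for $\gamma>0$, the MSE of any estimator exceeds $x$ with conditional probability at least $\mathrm{Prob}[\mathcal E>x\mid\mathbf Z]$. A supremum over $\theta_0$ dominates every prior average, and the right side of (1) increases to its ML value as $\gamma\downarrow0$. This gives the worst-case statement. The argument is standard; see [3, 4].

### 2. The Marchenko–Pastur law

Let $G$ be an $N'\times d'$ standard Gaussian matrix with $N'/d'\to n\in(0,\infty)$. The spectral distribution of $G^TG/N'$ converges in probability to $\mathrm{MP}_n$ [9]. Its smallest eigenvalue converges in probability to $e(n)=(1-n^{-1/2})_+^2$ [10]. We put $e(0)=0$.

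For $n\ge0$ and $y>-e(n)$, let $v=v(n,y)$ be the larger root of
$$
v^2-(1+n+ny)\,v+n=0 .\tag{A1}
$$
The roots are distinct and their product is $n$, so $v>\sqrt n$. The Stieltjes transform [9] is
$$
m(n,y)=\int\frac{\mathrm{MP}_n(du)}{u+y}=\frac{v}{(1+y)v-1},
$$
which equals $n/(v-1)$ for $n>0$. Define
$$
\omega(n,y)=(v-1)^2+yv^2 .
$$
For $n>0$, Eq. (A1) gives $\omega=(v-1)(v^2-n)/n$. For $n=0$ we have $v=1$, $m=1/y$ and $\omega=y$. In both cases
$$
\omega>0,\qquad v^2-\omega m=n .\tag{A2}
$$
At fixed $y$ we have $d\omega/dv=2v/m$, and (A1) gives $\partial_nv=(v/m)/(v-n/v)>0$. Differentiating (A2) in $n$ therefore yields
$$
\partial_nm=-1/\omega,\qquad\partial_n\omega>0 .\tag{A3}
$$
So $m$ is decreasing and convex in $n$. Since $m$ stays positive, $\omega\to\infty$ as $n\to\infty$.

### 3. Two classical results

*Weyl's inequality* [16]. Let $\phi$ be increasing on $[0,\infty)$, with $\phi(e^u)$ convex in $u$. If a square matrix has eigenvalues $v_j$ and singular values $s_j$, then $\sum_j\phi(|v_j|)\le\sum_j\phi(s_j)$.

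*Fan's minimax theorem* [17]. Let $h(s,n)$ be continuous and concave in $s$ on a compact interval, and convex in $n$ on a convex set. Then $\inf_n\max_sh=\max_s\inf_nh$.

## Appendix B: An inequality for the resolvent

Extend the sample to an infinite independent sequence. Put $w_i=z_i/\sqrt N$ and $J_k=\sum_{i\le k}w_iw_i^T$, so that $J_N=J$. Fix $a\in\mathbb R$ and $\kappa>0$. The events
$$
\Omega_k=\{J_k+a\succeq\kappa\}
$$
increase with $k$. We can therefore fix a deterministic $k\in[N,N+\sqrt N]$ such that
$$
\mathrm{Prob}[\Omega_{k+1}\setminus\Omega_k]\le N^{-1/2}.\tag{B1}
$$

**Lemma.** *Let $\Lambda=\mathrm{diag}(\Lambda_j)$ and $V=\mathrm{diag}(v_j)$ be deterministic, with $\Lambda_j\ge a$, $|\Lambda_j|\le L$ and $0\le v_j\le L$. On $\Omega_k$ define $A_k=(J_k+\Lambda)^{-1}$ and*
$$
T_j=v_j^2-\big[\Lambda_jv_j^2+\lambda_j(v_j-1)^2\big](A_k)_{jj}.
$$
*Then, for $N\ge2$,*
$$
\mathbb E\Big[1_{\Omega_k}\Big(\frac1N\sum_jT_j-1\Big)\Big]\le CN^{-1/4}\log N,\tag{B2}
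$$
*where $C$ depends only on $L$, $\kappa$, $\lambda_+$ and an upper bound on $d/N$.*

The proof has three steps.

### 1. Adding one row

For a positive definite $H$ and any vectors $w,\xi$,
$$
(w+\xi)^T(H+ww^T)^{-1}(w+\xi)\le1+\xi^TH^{-1}\xi .
$$
Indeed, the left side is the maximum over vectors $u$ of $[2u^Tw-(u^Tw)^2]+[2u^T\xi-u^THu]$, and each bracket can be maximised separately.

On $\Omega_k$ take $H=J_k+\Lambda$, $w=w_{k+1}$ and $\xi=(V-I)w$. Since $w_{k+1}$ is independent of the first $k$ rows,
$$
\mathbb E\big[1_{\Omega_k}w_{k+1}^TVA_{k+1}Vw_{k+1}\big]\le\mathbb E\Big[1_{\Omega_k}\Big(1+\frac1N\sum_j\lambda_j(v_j-1)^2(A_k)_{jj}\Big)\Big].\tag{B3}
$$

### 2. A deterministic bound

Work on $\Omega_{k+1}$, with $H=J_{k+1}+\Lambda\succeq\kappa$ and $A=A_{k+1}=H^{-1}$. We claim that for any set $\mathcal B\subset\{1,\dots,k+1\}$ of size $q$,
$$
\sum_{i\notin\mathcal B}w_i^TVAVw_i\ \ge\ \mathrm{Tr}\,V^2-\mathrm{Tr}(V^2\Lambda A)-Cq\log(e+\mathrm{Tr}\,J_{k+1}).\tag{B4}
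$$
The dependence on the omitted rows is only logarithmic, which is why no higher moments are needed.

Let $M=A^{1/2}VH^{1/2}$, with singular values $s_1\ge\dots\ge s_d$, and let $Y=A^{1/2}V^2\Lambda A^{1/2}$. Then
$$
A^{1/2}VJ_{k+1}VA^{1/2}=MM^T-Y,\qquad\|Y\|\le L^3/\kappa .
$$
Let $Q$ project on the orthogonal complement of the vectors $A^{1/2}Vw_i$, $i\in\mathcal B$. Its corank is at most $q$. The left side of (B4) is at least
$$
\sum_{i\le k+1}\|QA^{1/2}Vw_i\|^2=\mathrm{Tr}\,Q(MM^T-Y)\ \ge\ \sum_{j>q}s_j^2-\mathrm{Tr}\,Y-qL^3/\kappa .
$$
The matrix $M$ is similar to $V$. Apply Weyl's inequality with $\phi(u)=u^2$ for $u\le L$ and $\phi(u)=L^2(1+2\log(u/L))$ for $u>L$. Since $\phi(u)\le u^2$ and $s_1^2\le L^2\|H\|/\kappa$,
$$
\mathrm{Tr}\,V^2\le\sum_j\phi(s_j)\le\sum_{j>q}s_j^2+qL^2\big(1+\log(\|H\|/\kappa)\big).
$$
Together with $\|H\|\le L+\mathrm{Tr}\,J_{k+1}$, this proves (B4).

### 3. Exchangeability

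On $\Omega_{k+1}$ let $\mathcal B$ be the set of $i\le k+1$ for which $J_{k+1}-w_iw_i^T+a\succeq\kappa$ fails. Off $\Omega_{k+1}$ let $\mathcal B$ be empty. By exchangeability the left side of (B3) equals
$$
\frac1{k+1}\,\mathbb E\Big[1_{\Omega_{k+1}}\sum_{i\notin\mathcal B}w_i^TVA_{k+1}Vw_i\Big].
$$
Also $\mathbb E|\mathcal B|=(k+1)\,\mathrm{Prob}[\Omega_{k+1}\setminus\Omega_k]$, so (B1) gives $\mathbb E|\mathcal B|^2\le CN^{3/2}$.

The function $\log^2$ is concave on $[e,\infty)$, and $\mathbb E\,\mathrm{Tr}\,J_{k+1}\le CN$. The Cauchy–Schwarz and Jensen inequalities give
$$
\mathbb E\big[|\mathcal B|\log(e+\mathrm{Tr}\,J_{k+1})\big]\le CN^{3/4}\log N .
$$
By (B4), the left side of (B3) is thus at least
$$
\frac1{k+1}\,\mathbb E\big[1_{\Omega_{k+1}}\mathrm{Tr}(V^2-V^2\Lambda A_{k+1})\big]-CN^{-1/4}\log N .
$$
The trace is at most $CN$ in absolute value. Replacing $k+1$ by $N$ in the prefactor, and $\Omega_{k+1}$ by $\Omega_k$, therefore costs $O(N^{-1/2})$. On $\Omega_k$ the matrix $A_k-A_{k+1}$ has rank at most one and norm at most $1/\kappa$, so replacing $A_{k+1}$ by $A_k$ costs $O(1/N)$. Substitution in (B3) gives (B2). ∎

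## Appendix C: The optimal profile

Fix $-\ell_*<a<b$. By (2), $\zeta\langle\underline n\rangle<1$. For $\lambda\in[\lambda_-,\lambda_+]$ and $n\ge\underline n(\lambda)$ define
$$
\Delta_\lambda(n)=\int_{a/\lambda}^{b/\lambda}m(n,y)\,dy,\qquad\Theta_\lambda(n)=\int_{a/\lambda}^{b/\lambda}\frac{dy}{\omega(n,y)} .
$$
Then $D_n(a,b)=\zeta\langle\Delta_\lambda(n(\lambda))\rangle$. By (A3), $\Delta_\lambda$ is convex with derivative $-\Theta_\lambda$, and $\Theta_\lambda$ decreases strictly to zero. Both functions are finite and jointly continuous in $(\lambda,n)$ for $n>\underline n(\lambda)$. By monotone convergence they are right-continuous at $n=\underline n(\lambda)$, where $\Theta_\lambda$ may be infinite.

### 1. The minimiser

For $\tau>0$ put
$$
n_\tau(\lambda)=\min\{n\ge\underline n(\lambda):\ \Theta_\lambda(n)\le\tau\}.
$$
This minimises $\Delta_\lambda(n)+\tau n$, and
$$
\Theta_\lambda(n_\tau(\lambda))\le\tau,\quad\text{with equality unless }n_\tau(\lambda)=\underline n(\lambda).\tag{C1}
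$$
Strict monotonicity of $\Theta_\lambda$ makes $n_\tau(\lambda)$ jointly continuous in $(\tau,\lambda)$. It increases to infinity as $\tau\downarrow0$ and decreases to $\underline n(\lambda)$ as $\tau\uparrow\infty$. So we can fix $\tau$ with $\zeta\langle n_\tau\rangle=1$. Then $n_\tau$ attains the minimum in (3), and
$$
D(a,b)=\zeta\Big\langle\min_{n\ge\underline n(\lambda)}\big[\Delta_\lambda(n)+\tau n\big]\Big\rangle-\tau .\tag{C2}
$$

### 2. Dependence on the lower ridge

We shall need
$$
\liminf_{a'\downarrow a}D(a',b)\ge D(a,b).\tag{C3}
$$
Keep $\tau$ fixed. Because $\zeta\langle n\rangle\le1$ in (3), the right side of (C2) evaluated at $a'$ is a lower bound on $D(a',b)$.

Extend $\Delta_\lambda(n)+\tau n$ by $+\infty$ to $0\le n<\underline n(\lambda)$. These functions of $n$ have compact sublevel sets. As $a'\downarrow a$ they increase pointwise to the function belonging to $a$. (For $a=0$ and $n<1$ the limit is infinite because $\mathrm{MP}_n$ has an atom at zero.) Their minima therefore increase to its minimum, and monotone convergence gives (C3).

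### 3. Strict profiles

Call a profile *strict* if it is continuous, $\zeta\langle n\rangle=1$, and $n>\underline n$ on $[\lambda_-,\lambda_+]$. Strict profiles form a convex set that does not depend on $b$. Each of them satisfies
$$
\min_\lambda\lambda\,e(n(\lambda))>-a .\tag{C4}
$$
For a suitable constant $c>0$ the profile $\underline n+c$ is strict. So is $(1-\varepsilon)n_\tau+\varepsilon(\underline n+c)$ for $0<\varepsilon\le1$. By convexity,
$$
D(a,b)=\inf_{n\ \rm strict}D_n(a,b).\tag{C5}
$$

## Appendix D: Spectral bounds for all designs

Here we prove Theorem 2(i).

### 1. The smallest eigenvalue

Let $\ell>\ell_*$ and $v(\lambda)=\min\{L,(1-\sqrt{\ell/\lambda})_+^{-1}\}$. By the definition of $\ell_*$ and monotone convergence, we can fix $L\ge\max(1,\ell)$ with $\zeta\langle v^2\rangle>1$.

Use the Lemma with $a=\Lambda_j=-\ell$ and $v_j=v(\lambda_j)$. Since $0\le(v_j-1)/v_j\le\sqrt{\ell/\lambda_j}$, the square bracket in $T_j$ is non-positive, so $T_j\ge v_j^2$. Also $N^{-1}\sum_jv_j^2\to\zeta\langle v^2\rangle>1$. Hence (B2) forces $\mathrm{Prob}[\Omega_k]\to0$. As $\Omega_N\subset\Omega_k$, we get $\mathrm{Prob}[\mu_1\ge\ell+\kappa]\to0$ for every $\kappa>0$.

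### 2. The path

Fix $-\ell_*<a<b$ and $\kappa>0$. Take $\tau$ from Appendix C and write $n_j=n_\tau(\lambda_j)$. For each $j$ we define a Lipschitz path $y_j(r)$, $0\le r\le\tau$, from $a/\lambda_j$ to $b/\lambda_j$.

The path waits at $a/\lambda_j$ until time $\tau-\Theta_{\lambda_j}(n_j)$, which is non-negative by (C1). After that it is determined by
$$
\int_{y_j(r)}^{b/\lambda_j}\frac{dy}{\omega(n_j,y)}=\tau-r,
$$
so that $\dot y_j=\omega(n_j,y_j)$. Set $\Lambda_j(r)=\lambda_jy_j(r)\in[a,b]$. We choose $v_j(r)$ as follows.

* While the coordinate moves, take $v_j=v(n_j,y_j)$. The square bracket in $T_j$ is $\lambda_j\dot y_j$, and (A2) gives
$$
T_j=n_j+\dot y_j\,m(n_j,y_j)-\dot\Lambda_j\,(A_k)_{jj}.
$$
* If it waits and $a\le0$, then $n_j=\underline n(\lambda_j)$ by (C1). Take $v_j=\sqrt{n_j}$. The square bracket vanishes, so $T_j=n_j$.
* If it waits and $a>0$, then $n_j=0$. Take $v_j=1$. Since $A_k\preceq\Lambda^{-1}$, we have $T_j=1-\Lambda_j(A_k)_{jj}\ge0=n_j$.

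The $v_j(r)$ are bounded uniformly in $j$, $r$ and $N$, because $n_\tau$ is bounded.

### 3. Integration

Define
$$
f(u)=\log\frac{\max(u,\kappa-a)+b}{\max(u,\kappa-a)+a},\qquad W_k=\frac1N\mathrm{Tr}f(J_k).
$$
On $\Omega_k$ we have $\sum_j\dot\Lambda_j(A_k)_{jj}=\frac d{dr}\log\det(J_k+\Lambda(r))$ for almost every $r$. The integral of this over $[0,\tau]$ is $NW_k$. Summing the three cases over $j$ and integrating gives, on $\Omega_k$,
$$
\int_0^\tau\Big(\frac1N\sum_jT_j-1\Big)dr\ \ge\ \tau\Big(\frac1N\sum_jn_j-1\Big)+\frac1N\sum_j\Delta_{\lambda_j}(n_j)-W_k .
$$
The first term on the right tends to zero. The second equals $\int_a^bN^{-1}\sum_j\lambda_j^{-1}m(n_j,u/\lambda_j)\,du$. By (A), continuity of $n_\tau$ and Fatou's lemma, its lower limit is at least $D(a,b)$. The integer $k$ and the constant in (B2) do not depend on $r$, so
$$
\mathbb E\big[1_{\Omega_k}\big(D(a,b)-W_k\big)\big]\le o(1).\tag{D1}
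$$

### 4. Self-averaging

The function $f$ is bounded and monotone. By eigenvalue interlacing, adding or removing one row changes $\mathrm{Tr}f$ by a bounded amount. Hence $|W_k-W_N|=O(N^{-1/2})$, and the Efron–Stein inequality gives $\mathrm{Var}(W_N)=O(1/N)$; compare [18]. So (D1) becomes
$$
\mathrm{Prob}[\Omega_k]\,\big(D(a,b)-\mathbb EW_N\big)\le o(1).
$$
Along those $N$ for which $\mathbb EW_N\le D(a,b)-\varepsilon/2$, this forces $\mathrm{Prob}[\Omega_N]\to0$. Along the others, Chebyshev's inequality gives $W_N\ge D(a,b)-\varepsilon$ w.h.p. Since $W_N=D_{\mathbf Z}(a,b)$ on $\Omega_N$,
$$
\mathrm{Prob}\big[J+a\succeq\kappa,\ \ D_{\mathbf Z}(a,b)<D(a,b)-\varepsilon\big]\to0 .\tag{D2}
$$

To remove $\kappa$, apply (D2) at $a'\in(a,b)$ with $\kappa=a'-a$. If $D_{\mathbf Z}(a,b)$ is finite, then $J+a'\succeq\kappa$ and $D_{\mathbf Z}(a,b)\ge D_{\mathbf Z}(a',b)$. Taking $a'$ close to $a$ and using (C3) completes the proof. ∎

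## Appendix E: Spectrum of the block designs

Let $n(\lambda)$ be positive and continuous, with $\zeta\langle n\rangle=1$. Let $\nu_n$ be the law of $\lambda u$, where $\lambda\sim\rho$ and, given $\lambda$, $u\sim\mathrm{MP}_{n(\lambda)}$. We construct designs (6) such that, in probability,
$$
\frac1d\sum_j\delta_{\mu_j}\to\nu_n,\qquad\mu_1\ge\min_\lambda\lambda\,e(n(\lambda))-o(1).\tag{E1}
$$

Cut $[\lambda_-,\lambda_+]$ into intervals of length at most $\varepsilon$, at interior points that are not atoms of $\rho$. The first interval has positive mass by (A). Merge each interval of zero mass into its left neighbour. For a resulting cell $c$, let $\lambda_c$ be its left endpoint, $\rho_c>0$ its mass, and $n_c$ the $\rho$-average of $n$ over it. Block $c$ consists of the $d_c$ eigenvectors whose eigenvalues lie in the cell. Set $p_c=\zeta\rho_cn_c$. These numbers sum to one.

The number $N_c$ of rows drawn from block $c$ satisfies $N_c/N\to p_c$ and $N_c/d_c\to n_c$ in probability. The matrix $J$ is block diagonal, with blocks
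$$
\frac{N_c}{Np_c}\ \Sigma_c^{1/2}\,\frac{G_c^TG_c}{N_c}\,\Sigma_c^{1/2},
$$
where, given $N_c$, the matrix $G_c$ is standard Gaussian of size $N_c\times d_c$.

Since $\Sigma_c\succeq\lambda_c$, the smallest eigenvalue of this block is at least $\lambda_ce(n_c)-o(1)$. All but $o(d)$ eigenvalues of $\Sigma_c$ are at most $\lambda_c+\varepsilon$. So, after a perturbation of rank $o(d)$, the ordered eigenvalues of the block are within a factor $1+\varepsilon/\lambda_-+o(1)$ of those of $\lambda_cG_c^TG_c/N_c$.

As $\varepsilon\to0$ we have $\max_c|n_c-n(\lambda_c)|\to0$, and both $e(n)$ and $\mathrm{MP}_n$ are continuous in $n$. Letting $\varepsilon$ tend to zero slowly enough with $N$ gives (E1).

For a strict profile, (E1) and (C4) imply
$$
D_{\mathbf Z}(a,b)\to D_n(a,b)\quad\text{in probability}.\tag{E2}
$$
By (C5), a diagonal choice of such designs gives $D_{\mathbf Z}(a,b)\to D(a,b)$.

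If $\ell_*>0$, strict profiles for $a\downarrow-\ell_*$ and a diagonal choice give $\mu_1\ge\ell_*-o(1)$, by (C4) and (E1). If $\ell_*=0$ this bound is trivial. Together with part (i), this proves Theorem 2(ii). ∎

## Appendix F: Deviations of MSE

Here we prove Theorem 1. If $J+\gamma$ is singular, then $R_+=0$ and $R_-=\infty$, and part (i) holds trivially. So suppose $\mu_1+\gamma>0$. For $s<\mu_1+\gamma$, Eq. (1) gives
$$
\mathbb E\big[e^{Ns\mathcal E/2}\mid\mathbf Z\big]=e^{NK(s)/2},\qquad K(s)=\frac1N\log\frac{\det(J+\gamma)}{\det(J+\gamma-s)} .
$$
Markov's inequality gives, for $s>0$,
$$
2R_+(x)\ge sx-D_{\mathbf Z}(\gamma-s,\gamma),\qquad2R_-(x)\ge D_{\mathbf Z}(\gamma,\gamma+s)-sx .\tag{F1}
$$
Both suprema in (4) are finite. For $I_-$ this holds because $D_n(\gamma,\gamma+s)$ grows only logarithmically in $s$ for a fixed strict profile.

### 1. A converse to Markov's inequality

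Tilt the conditional law by $e^{Ns\mathcal E/2}$. Under the tilted law $\mathcal E$ is distributed as $x_s\sum_j\alpha_jg_j^2$, where
$$
x_s=\frac1N\sum_j\frac1{\mu_j+\gamma-s},\qquad\alpha_j>0,\qquad\sum_j\alpha_j=1 .
$$
Fix $0<\varepsilon\le1/2$. At most $16/\varepsilon^2$ weights exceed $\varepsilon^2/16$. The remaining terms have total variance at most $\varepsilon^2/8$, so their sum is within $\varepsilon/2$ of its mean with probability at least $1/2$. Thus the tilted probability of $|\mathcal E-x_s|\le\varepsilon x_s$ is at least
$$
c_\varepsilon=\tfrac12\,\mathrm{Prob}\big[|g_1^2-1|\le\varepsilon/2\big]^{16/\varepsilon^2}.
$$
Undoing the tilt gives
$$
\mathrm{Prob}\big[|\mathcal E-x_s|\le\varepsilon x_s\mid\mathbf Z\big]\ \ge\ c_\varepsilon\exp\Big(-\frac N2\big[sx_s+\varepsilon|s|x_s-K(s)\big]\Big).\tag{F2}
$$

### 2. The upper tail

Take any sequence of designs. If $x_0\ge x/(1-\varepsilon)$, then (F2) at $s=0$ gives $R_+(x)=O(1/N)$. Otherwise there is $s\in(0,\mu_1+\gamma)$ with $x_s=x/(1-\varepsilon)$, and (F2) gives
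$$
2R_+(x)\le sx\,\frac{1+\varepsilon}{1-\varepsilon}-D_{\mathbf Z}(\gamma-s,\gamma)+O(1/N).
$$
By Theorem 2(i), w.h.p. $s\le\gamma+\ell_*+\varepsilon$, and
$$
D_{\mathbf Z}(\gamma-s',\gamma)\ge D(\gamma-s',\gamma)-\varepsilon
$$
for each of the finitely many multiples $s'$ of $\varepsilon$ in $[0,\gamma+\ell_*)$. Take the largest such $s'\le s$, so that $s-s'\le2\varepsilon$. Since $D_{\mathbf Z}(\gamma-s,\gamma)$ increases with $s$, we obtain $R_+(x)\le I_+(x)+O(\varepsilon)$ w.h.p.

To attain the bound when $I_+(x)>0$, choose $s>0$ nearly optimal in (4). Use the designs of Theorem 2(ii) for $(a,b)=(\gamma-s,\gamma)$ in the first inequality of (F1). A diagonal choice then gives $R_+(x)\to I_+(x)$. If $I_+(x)=0$, any design will do, because $R_+\ge0$.

### 3. The lower tail

The bound $R_-(x)\ge I_-(x)-\varepsilon$ follows from the second inequality of (F1) and Theorem 2(i), at a nearly optimal $s$.

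To attain it, put $S=3\zeta/x$ and $h(s,n)=D_n(\gamma,\gamma+s)-sx$. Here $s\in[0,S]$, and $n$ ranges over the strict profiles for $a=\gamma$. The function $h$ is continuous and concave in $s$, and convex in $n$. By Fan's theorem and (C5), some strict profile satisfies
$$
\max_{0\le s\le S}h(s,n)\le2I_-(x)+\varepsilon .
$$
Use its designs from Appendix E. The convergence (E2) of $D_{\mathbf Z}(\gamma,\gamma+s)$ is uniform on $[0,S]$, since these functions are monotone and their limit is continuous.

If $x_0\le x/(1+\varepsilon)$, then (F2) at $s=0$ gives $R_-(x)=O(1/N)$. Otherwise choose $s>0$ with $x_{-s}=x/(1+\varepsilon)$. Since $x_{-s}\le d/(Ns)$, we have $s\le S$ for large $N$. Then (F2) at $-s$ gives, w.h.p.,
$$
2R_-(x)\le D_{\mathbf Z}(\gamma,\gamma+s)-sx\,\frac{1-\varepsilon}{1+\varepsilon}+O(1/N)\le2I_-(x)+O(\varepsilon).
$$
A diagonal choice as $\varepsilon\to0$ completes the proof. ∎

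## Appendix G: Gaussian data

Here we prove the Corollary. If $\rho$ is a point mass, the constant profile $n=1/\zeta$ is strict and optimal for all $(a,b)$. Appendix E then has a single block, so the design (6) is Gaussian, and Appendix F shows that it attains both exponents. From now on $\rho$ is not a point mass.

*Part (a).* Take $n(\lambda)=1+c\lambda^{-1/2}$, with $c>0$ fixed by $\zeta\langle n\rangle=1$. This profile is admissible in (3) for $(a,b)=(-s,0)$ when $s$ is small. Since $m(n,0)=n/(n-1)$,
$$
\limsup_{s\downarrow0}\frac{D(-s,0)}s\le\zeta\langle\lambda^{-1}\rangle+\frac{\zeta^2}{1-\zeta}\langle\lambda^{-1/2}\rangle^2=x_G-\frac{\zeta^2}{1-\zeta}\mathrm{Var}_\rho(\lambda^{-1/2})<x_G .
$$
Hence $I_+(x_G)>0$.

*Part (b).* The supremum in (7) is attained at some $u\in(0,\lambda_-]$, where the endpoint is included by monotone convergence. At this point $\ell_G\le(1-\zeta)u<\lambda_-$ and
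$$
\zeta\Big\langle\frac1{(1-u/\lambda)(1-\ell_G/u)}\Big\rangle=1 .
$$
Now $(1-u/\lambda)(1-\ell_G/u)\le(1-\sqrt{\ell_G/\lambda})^2$, with equality for only one value of $\lambda$. So the inequality in (2) is strict at $\ell_G$, and continuity gives $\ell_*>\ell_G$.

For Gaussian inputs $\mu_1\le\ell_G+o(1)$ in probability. Keeping only the first term of (1) gives $R_+(x)\le\ell_Gx/2+o(1)$. On the other hand $I_+(x)/x\to\ell_*/2$, because $D(-s,0)$ is finite and non-negative for every $0\le s<\ell_*$.

*Part (c).* As $\zeta\uparrow1$, both $\ell_*$ and the maximiser in (7) tend to zero. Expanding (2) in $\sqrt\ell$ and (7) in $u$ gives
$$
\ell_*\sim\frac{(1-\zeta)^2}{4\langle\lambda^{-1/2}\rangle^2},\qquad\ell_G\sim\frac{(1-\zeta)^2}{4\langle\lambda^{-1}\rangle}.
$$
Their ratio is the stated limit. ∎

---

[1] M. Advani and S. Ganguli, Phys. Rev. X **6**, 031034 (2016).

[2] A. Mozeika, F. Aguirre-Lopez, M. Sheikh, F. Antenucci, and A. C. C. Coolen, *Some exact results for the statistical physics problem of high-dimensional linear regression*, arXiv:2009.13229. Equation numbers refer to the version of September 2020.

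[3] J. Mourtada, Ann. Statist. **50**, 2157 (2022); arXiv:1912.10754.

[4] A. El Hanchi, C. J. Maddison, and M. A. Erdogdu, *Minimax linear regression under the quantile risk*, COLT (2024); arXiv:2406.12145.

[5] M. Opper and F. Vivarelli, Adv. Neural Inf. Process. Syst. **11**, 302 (1999).

[6] P. Sollich and A. Halees, Neural Comput. **14**, 1393 (2002); arXiv:cond-mat/0105015.

[7] S. Bartolucci, F. Caccioli, F. Caravelli, and P. Vivo, *Large deviations for linear regressions*, arXiv:2609.03111.

[8] Y. Zhu and Y. Lu, *High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations*, arXiv:2607.09547.

[9] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[10] J. W. Silverstein, Ann. Probab. **13**, 1364 (1985); Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

[11] R. I. Oliveira, arXiv:1312.2903; P. Yaskov, arXiv:1409.6188.

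[12] B. Bercu, F. Gamboa, and A. Rouault, Stochastic Process. Appl. **71**, 75 (1997).

[13] F. Guerra, Fields Inst. Commun. **30**, 161 (2001); J.-C. Mourrat, Ann. H. Lebesgue **4**, 453 (2021).

[14] J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. **54**, 295 (1995).

[15] T. W. Anderson, Proc. Amer. Math. Soc. **6**, 170 (1955).

[16] H. Weyl, Proc. Natl. Acad. Sci. USA **35**, 408 (1949).

[17] K. Fan, Proc. Natl. Acad. Sci. USA **39**, 42 (1953).

[18] A. Guntuboyina and H. Leeb, Electron. Commun. Probab. **14**, 334 (2009).
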